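# Centered perturbations and arbitrary responses of the optimal fishing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fishery with bounded effort whose biomass is multiplied, at Poisson times, by random factors of mean one. Loisel found that, for small symmetric perturbations and a small jump rate, the optimal threshold is monotone in the jump rate. We show how far this property can fail. For every bounded centered jump law, symmetric or not, and every effort bound above the discount rate, the threshold can follow any positive continuous curve on any compact interval of jump rates, to any accuracy. The growth function is strictly concave and chosen for the purpose, and the cost is small. If instead the fishery is given (for instance logistic) and has an interior steady state, small centered asymmetric jump laws approximate every continuous shape after a rescaling of both axes. For weak noise and widely separated jump rates, we determine exactly which responses are possible in the limit.

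**Recommendations for Resource Managers:**

- Concave growth and symmetric shocks are not enough to extrapolate from rare shocks to more frequent ones. When marginal growth stays close to the discount rate, the threshold may double and halve many times.
- For a logistic stock, the mean and variance of the shocks do not determine whether more frequent shocks raise or lower the threshold.
- Under weak noise, the effect can alternate in sign at $N$ widely separated jump rates. The largest common size of these effects, per unit of variance, is of order $1/N$.

## 1 Introduction

Whether uncertainty calls for leaving more fish in the sea is an old question of resource management [3], [9], [11]. The answer depends on the model. For diffusions, optimal thresholds are studied by Alvarez and Shepp [1], and numerically under bounded harvest rates by Hening and Tran [7]. Saphores [13] finds a non-monotone dependence on volatility in a model with extinction risk. Ekström, Mata and Saarinen [6] prove monotonicity with respect to the harvest bound.

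Perturbations at random times were studied by Ryan and Hanson [12], and lead to Piecewise Deterministic Markov Processes (PDMP) [4]. In this framework Loisel [8, Proposition 2.6] obtains a simple rule. For small symmetric jumps and a sufficiently small jump rate, the critical biomass increases with the jump rate if holding the stock there takes less than half of the maximal effort. It decreases if this takes more than half.

We ask how much of this rule survives outside its range, and we show that the response curve can be essentially arbitrary. Statements of this type are known for excess demand [5] and for policy functions in optimal growth [2]. We know of none for the effect of risk on a harvesting threshold. The freedom used in [2], a general concave objective, is not available here, since the gain remains that of the Gordon–Schaefer model.

Section 2 presents the model and a sufficient condition of optimality valid at every jump rate. In Section 3 the jump kernel is given and we construct the growth function. In Section 4 the growth function is given, we construct the kernel, and we obtain a sharp bound on the reversals. The proofs are in the appendices.

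## 2 The model with centered biomass updates

### 2.1 The biomass process

A *growth function* is a function $G\in C^\infty([0,\infty))$ with $G(0)=0<G'(0)$, whose second derivative lies between two negative constants. It has one positive zero $K$. The logistic function $rx(1-x/K)$ is an example.

A *centered law* is the law $\mathcal H$ of a variable $Z$ with compact support in $(-1,\infty)$, such that $E[Z]=0$ and $E[Z^2]>0$.

Between updates, the biomass follows $\dot X=G(X)-e(t)X$. At the times of a Poisson process of rate $\lambda$, it is multiplied by independent copies of $1+Z$. The jump kernel is thus
$$Q[u](x)=E[u(x(1+Z))].$$
This is the kernel used in [8] away from $K$. We use it on all of $(0,\infty)$, so an update may carry the biomass above $K$.

### 2.2 The control problem

We choose units in which price and catchability equal one. Given a cost $c\ge0$ and a discount rate $\delta>0$, the value function is
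$$V(x)=\sup_e J(x,e),\qquad J(x,e)=E_x\int_0^\infty e^{-\delta t}(X_t-c)\,e(t)\,dt,$$
where the effort is progressively measurable with values in $[0,\bar e]$. The Bellman equation is
$$\bar e\,[x-c-xV']_++GV'+\lambda(Q[V]-V)-\delta V=0.\tag{1}$$

Let $\mu(x)=G(x)/x$ and $\kappa=\mu-G'=-x\mu'>0$, and set
$$S(x)=x(G'(x)-\delta)+c(\delta+\kappa(x))=G(x)-(x-c)(\delta+\kappa(x)).\tag{2}$$
The equation $S(x)=0$ is the deterministic golden rule [3].

### 2.3 The critical value and the optimal control

For $\theta$ in the interval $\Theta=\{\theta>0:\ 0<\mu(\theta)<\bar e\}$, consider the feedback
$$\mathcal E_\theta(x)=\begin{cases}0,&x<\theta,\\ \mu(\theta),&x=\theta,\\ \bar e,&x>\theta.\end{cases}$$
Between updates it drives the biomass to $\theta$ and keeps it there. For the resulting process, define
$$B_\theta(x)=E_x\int_0^\infty e^{-\int_0^t(\delta+\kappa(X_s))ds}\,S(X_t)\,dt,\qquad \Gamma(\theta)=B_\theta(\theta).\tag{3}$$

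**Proposition 2.1.** *Let $\lambda\ge0$. The function $\Gamma$ is continuous on $\Theta$. If $\Gamma(\theta)=0$, then $\mathcal E_\theta$ is optimal, $V$ is a $C^2$ solution of (1), and $x-c-xV'(x)$ has the sign of $x-\theta$. In particular $\Gamma$ has at most one zero.*

The proof is in Appendix A. The condition $\Gamma(\theta)=0$ is the analogue, for nonlinear growth, of the condition of Noba, Pérez and Yamazaki [10] for refracted Lévy processes.

When $\Gamma$ has a zero, we say that *the critical value exists*. We denote it by $x^*(\lambda)$, and $\mathcal E(x^*)=\mu(x^*)$ is the effort that holds the stock there. In all our examples the optimal policy therefore has a single threshold.

## 3 The model with a given jump kernel

### 3.1 Behavior of the critical value

**Proposition 3.1.** *Fix a centered law $\mathcal H$, numbers $0<\delta<\bar e$ and $\Lambda>0$, and a continuous function $f:[0,\Lambda]\to(0,\infty)$. For every $\eta>0$ and $R>1$ there are a growth function $G$ and a number $c_0>0$ with the following properties.*

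*(i) For all $c\in[0,c_0]$ and $\lambda\in[0,\Lambda]$, the critical value exists and*
$$e^{-\eta}f(\lambda)<x^*(\lambda)<e^{\eta}f(\lambda),\qquad |\mathcal E(x^*(\lambda))-\delta|<\eta.$$

*(ii) $G''$ is constant on $[1/R,R]$.*

The proof is in Appendix B. Neither axis is rescaled. By (i), the harvest $G(x^*(\lambda))$ at the critical value also follows a prescribed curve, namely $\delta f$. By (ii), $G$ can be exactly quadratic on a range of biomass much wider than the range of the thresholds.

The mechanism is as follows. We take $G'$ close to $\delta$ over a wide range. The threshold then balances rare excursions to very low biomass against rare excursions to very high biomass. We arrange that each jump rate has its own dominant pair of remote biomass levels, and we adjust $G$ at these levels. The carrying capacity of the resulting fishery is very large compared with $x^*$.

### 3.2 Application to symmetric jump kernels

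Taking $f(\lambda)=2-\cos(2\pi N\lambda/\lambda_0)$ and $\eta$ small, we obtain:

**Corollary 3.1.** *Let $Z$ be uniform on $[-\epsilon,\epsilon]$ with $0<\epsilon<1$, or have any other centered law. Let $0<\delta<\bar e/2$, $\lambda_0>0$ and $N\ge1$. There are a growth function and a cost $c>0$ such that, as $\lambda$ runs through $[0,\lambda_0]$, the critical value more than doubles and then more than halves, $N$ times in succession, while $\mathcal E(x^*(\lambda))<\bar e/2$ throughout. If $\bar e/2<\delta<\bar e$, the same holds with $\mathcal E(x^*(\lambda))>\bar e/2$.*

This does not contradict the rule of [8], which is local for a fixed fishery. It shows that no interval of monotonicity can be guaranteed in terms of the jump law, the discount rate and the maximal effort alone.

## 4 The model with a given growth function

We now fix $G$, $c$, $\delta$ and $\bar e$. We assume that the deterministic problem has an interior steady state:
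$$\hat x\in\Theta,\qquad S(\hat x)=0.\tag{4}$$
Then $x^*(0)=\hat x$. The effort in use and the spare effort are
$$a=\mu(\hat x)>0,\qquad b=\bar e-a>0.$$
For example, with logistic growth and $c=0$, condition (4) holds when $\delta<r$ and $(r+\delta)/2<\bar e$.

### 4.1 Behavior of the critical value

**Proposition 4.1.** *Assume (4). Let $f:[0,1]\to\mathbb R$ be continuous with $f(0)=0$, and let $\eta>0$. There are numbers $\Lambda,A>0$ and a centered law with finite support in $[-\eta,\eta]$, such that the critical value exists for all $\lambda\in[0,\Lambda]$ and*
$$\sup_{0\le s\le1}\left|\frac{x^*(s\Lambda)-\hat x}{A}-f(s)\right|<\eta.$$
*The law can be taken within $\eta$ of a symmetric law in total variation.*

Thus, even for one logistic fishery and arbitrarily small centered jumps, there is no bound on the number of sign changes of $x^*(\lambda)-x^*(0)$. In the construction $\Lambda$ is large and $A$ is small. We next determine how large the reversals can be.

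### 4.2 The size of the reversals

For a centered law and $\lambda>0$, put
$$\epsilon=\|Z\|_\infty,\qquad \ell=\tfrac12\lambda E[Z^2],\qquad \Delta(\lambda)=\frac{x^*(\lambda)-\hat x}{\hat x\,\ell}.$$
Lemma C.1 shows that the critical value exists, and that $\Delta$ is bounded, as soon as $\epsilon$ and $\ell$ are small. The rate $\lambda$ itself may be large. The rule of [8] corresponds to the limiting value $\Delta=\frac12(1/a-1/b)$.

A vector $(\Delta_1,\dots,\Delta_N)$ is called *attainable* if it is the limit of $(\Delta(\lambda_1),\dots,\Delta(\lambda_N))$ along a sequence of centered laws and positive rates such that
$$\epsilon\to0,\qquad \lambda_NE[Z^2]\to0,\qquad \lambda_{i+1}/\lambda_i\to\infty\quad(1\le i<N).$$
In each term of the sequence, the same law is used at all $N$ rates.

**Proposition 4.2.** *Assume (4) and set $\Delta_{N+1}=1/a-1/b$. The vector $(\Delta_1,\dots,\Delta_N)$ is attainable if and only if*
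$$\sum_{i=1}^N\Big(a\,[\Delta_{i+1}-\Delta_i]_++b\,[\Delta_i-\Delta_{i+1}]_+\Big)\le1.\tag{5}$$

Informally, the biomass stays within a relative distance of order $\ell$ from the threshold. As $\ell$ grows past the size of a jump, the effect of that jump changes. Upward jumps then raise $\Delta$ and downward jumps lower it. Each change uses a share of the variance, and the shares add up to at most one.

**Corollary 4.1.** *Assume (4), let $N\ge3$ and put $v_0=\min(a,b)/\max(a,b)$. Let $d_N$ be the supremum of $\min_i|\Delta_i|$ over attainable vectors with alternating signs. Then*
$$\frac{v_0}{N\bar e}\le d_N\le\frac{v_0}{(N-2)\bar e}.$$

Any fixed number of reversals can therefore occur at the order $\lambda E[Z^2]$, which is the order of the effect found in [8]. The results of this section are proved in Appendix C.

## 5 Conclusion

We have studied the optimal threshold of a fishery as a function of the rate of centered multiplicative updates. With the jump law given and $\bar e>\delta$, a suitable concave growth function and a small cost produce any positive continuous curve, to any accuracy. With the fishery given and its steady state interior, a suitable centered law produces any shape, up to scale and to any accuracy. For weak noise and widely separated rates, inequality (5) is the only restriction in the limit. Our examples use either a non-logistic growth function or an asymmetric law. They do not address logistic growth combined with a symmetric law, nor updates of the growth rate.

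## Appendix A

Throughout the appendices, $C$ is a positive constant that may change from line to line.

The bounds on $G''$ give
$$0<\kappa(x)\le Cx,\qquad \mu(x)\le G'(0)-x/C,\qquad |S(x)|\le C(1+x^2).$$
Under any effort, $\sup_{s\le t}X_s\le xe^{Ct}C^{n(t)}$, where $n(t)$ counts the updates. This bound has all moments. Hence Dynkin's formula applies to the continuous, piecewise $C^1$ functions used below, which grow polynomially in $x$ and $|\log x|$.

For $k\ge1$ the generator applied to $x^k$ is at most $C_k-x^k$, so $\sup_tE_x[X_t^k]\le x^k+C_k$. It follows that $E_x|\log X_t|$ grows at most linearly in $t$. Discounted boundary terms therefore vanish as $t\to\infty$.

**Proof of Proposition 2.1.**

*Continuity.* Drive two processes, with data $(x,\theta)$ and $(x',\theta')$, by the same updates. We have
$$X/\theta>X'/\theta'\ \Longrightarrow\ \mathcal E_\theta(X)\ge\mathcal E_{\theta'}(X'),\tag{6}$$
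because then the first effort is $\bar e$ or the second is $0$. The process $\log(X_t/X'_t)$ has no jumps. By (6) and the monotonicity of $\mu$, it cannot increase while it exceeds $|\log(\theta/\theta')|$. By symmetry,
$$|\log(X_t/X_t')|\le\max\big(|\log(x/x')|,\,|\log(\theta/\theta')|\big).$$
Dominated convergence shows that $B_\theta(x)$ is jointly continuous. Also $|B_\theta(x)|\le C(1+x^2)$.

*Regularity.* Fix $\theta$ with $\Gamma(\theta)=0$. Write $B=B_\theta$, $\mathcal E=\mathcal E_\theta$ and
$$\mathcal Au=(\mu-\mathcal E)xu'+\lambda(Q[u]-u),$$
where the first term is zero at $\theta$. Let $x_t$ be the controlled trajectory from $x$ without updates. Conditioning on the first update gives
$$B(x)=\int_0^\infty e^{-\int_0^t(\delta+\lambda+\kappa(x_s))ds}\,(S+\lambda Q[B])(x_t)\,dt.$$
For $x\ne\theta$ we have $|\mu-\mathcal E|\ge\min(\mu(\theta),\bar e-\mu(\theta))>0$. Hence $B$ is $C^1$ on each side of $\theta$, and at every point
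$$\mathcal AB-(\delta+\kappa)B+S=0.\tag{7}$$
Comparing (7) at $\theta$ with its one-sided limits gives $B'(\theta\pm)=0$. So $B$ and $Q[B]$ are $C^1$. By (7) again, $B$ is $C^2$ on each side of $\theta$, and $|xB'|\le C(1+x^3)$.

*Sign of $B$.* Let $P=B+x-c$. Since $E[Z]=0$, equations (2) and (7) give
$$\mathcal AP-(\delta+\kappa)P+x\mathcal E=0.\tag{8}$$
By Dynkin's formula $P>0$, because the process spends positive time at $\theta$ with positive probability.

Let $\chi=xB'-B$, so that $\chi(\theta)=0$. Direct differentiation gives
$$x\kappa'=-\kappa-xG'',\qquad xS'-S=x(x-c)G''-c(\delta+2\kappa).\tag{9}$$
The operator $x\,d/dx$ commutes with $Q$. Applying $x\,d/dx-1$ to (7), we find for $x\neq\theta$
$$\mathcal A\chi-(\delta+2\kappa)\chi=-xG''P+c(\delta+2\kappa)>0.$$
Dynkin's formula, stopped when the process hits $\theta$, gives $\chi(x)<0$ for $x\ne\theta$. Thus $B(x)/x$ is strictly decreasing, and $-B(x)$ has the sign of $x-\theta$.

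*Verification.* Let $W$ be a primitive of $P(x)/x$, so that $W\in C^2$ and $x-c-xW'=-B$. The left side of (1), evaluated at $W$, is the continuous function
$$-\mathcal EB+\mu P+\lambda(Q[W]-W)-\delta W.$$
For $x\ne\theta$, its image under $x\,d/dx$ is the left side of (8). It is therefore constant, and we choose the additive constant in $W$ to make it zero. For any effort, Dynkin's formula then gives
$$W(x)-J(x,e)=E_x\int_0^\infty e^{-\delta t}\,|B(X_t)|\,|e(t)-\mathcal E(X_t)|\,dt.$$
Hence $V=W$ and $\mathcal E$ is optimal. Since $V$ determines $\theta$, the zero of $\Gamma$ is unique. $\square$

## Appendix B

We first study the linear growth $\delta x$. We then construct a concave perturbation of it, and finally pass to a growth function.

### The linear model

Put $b=\bar e-\delta$ and let $\lambda\in[0,2\Lambda]$. Let $Y$ start at $0$ and jump by $\log(1+Z)$ at rate $\lambda$. Between jumps it has velocity $\delta$ when negative, velocity $-b$ when positive, and it rests at $0$. Thus $\theta e^{Y}$ is the biomass under the threshold $\theta$ when the growth is $\delta x$. Define
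$$\nu_\lambda(dy)=e^y\int_0^\infty e^{-\delta t}\,\mathbb P(Y_t\in dy)\,dt,\qquad \psi(s)=E[(1+Z)^{1+s}]-1.$$
The entire function $\psi$ is strictly convex on $\mathbb R$ and vanishes at $-1$ and $0$. It grows exponentially at $\pm\infty$, since $Z$ takes both signs.

Fix $\alpha\in(0,1)$ with $2\Lambda\psi(\alpha)\le b/4$. The generator of $Y$ applied to $u=e^{(1+\alpha)y}$ is at most $C-bu/4$. Hence
$$\sup_{t\ge0,\ \lambda\le2\Lambda}E[e^{(1+\alpha)Y_t}]<\infty.\tag{10}$$
The processes with rates $\lambda$ and $\lambda'$ can be coupled so that they agree up to time $t$ with probability at least $e^{-|\lambda-\lambda'|t}$. Together with (10) and Hölder's inequality, this shows that $\lambda\mapsto\nu_\lambda$ is continuous in total variation. The measure $\nu_0$ is a mass $1/\delta$ at $0$.

Set
$$D_+(s)=\lambda\psi(s)-bs-\bar e,\qquad D_-(s)=\lambda\psi(-s)-\delta s.$$
We have $D_+<0$ on $[0,\alpha]$, $D_-(0)=0$ and $D_-(1)<0$. By convexity, for $\lambda>0$ each $D_\pm$ has a unique positive zero $\Phi_\pm(\lambda)$, with $\Phi_+>\alpha$ and $\Phi_->1$. Moreover $D_\pm<0$ on $(0,\Phi_\pm)$ and $D_\pm'(\Phi_\pm)>0$. So $\Phi_\pm$ is smooth, and
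$$\Phi_\pm'(\lambda)=-\psi(\pm\Phi_\pm)/D_\pm'(\Phi_\pm)<0.$$

Fix a smooth nondecreasing function $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let
$$T_\pm(\lambda,t)=\int\sigma(\pm y-t)\,\nu_\lambda(dy).$$
The next lemma is an estimate of Cramér–Lundberg type.

**Lemma B.1.** *(i) There are positive continuous functions $C_\pm$ on $(0,2\Lambda]$ such that $e^{\Phi_\pm(\lambda)t}\,T_\pm(\lambda,t)\to C_\pm(\lambda)$ as $t\to\infty$, uniformly on compact subsets.*

*(ii) If $0<\lambda_1\le\Lambda$, then $T_\pm(\lambda,t)\le Ce^{-\Phi_\pm(2\lambda_1)t}$ for all $\lambda\in[0,\lambda_1]$ and $t\ge0$.*

**Proof.** Let $M_\pm(s)=\int_{\pm y>0}e^{s|y|}\nu_\lambda(dy)$. By (10), these functions are holomorphic and uniformly bounded for $\operatorname{Re}s<\alpha$. For $|\operatorname{Re}s|<\alpha$, Dynkin's formula for $e^{(1+s)y}$ gives
$$1+\nu_\lambda(\{0\})(\lambda\psi(s)-\delta)+D_+(s)M_+(s)+D_-(-s)M_-(-s)=0.$$
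Thus $D_\pm M_\pm=-N_\pm$ for $0<\operatorname{Re}s<\alpha$, where
$$N_\pm(s)=1+\nu_\lambda(\{0\})(\lambda\psi(\pm s)-\delta)+D_\mp(-s)M_\mp(-s).$$
The function $N_\pm$ is holomorphic for $\operatorname{Re}s>0$, jointly continuous in $(\lambda,s)$, and $O(1+|s|)$ in vertical strips. At the zeros we have
$$\lambda\psi(\Phi_+)=b\Phi_++\bar e>\delta,\qquad\lambda\psi(-\Phi_-)=\delta\Phi_->\delta,\qquad D_\mp(-\Phi_\pm)=\bar e(\Phi_\pm\pm1)>0.$$
Hence $N_\pm(\Phi_\pm)\ge1$.

The transform $\hat\sigma(s)=s^{-1}\int\sigma'(y)e^{-sy}dy$ decays faster than any power of $|\operatorname{Im}s|$ in vertical strips. Laplace inversion gives, for $t\ge0$,
$$T_\pm(\lambda,t)=-\frac1{2\pi i}\int_{\operatorname{Re}s=\alpha/2}\hat\sigma(s)\,e^{-st}\,\frac{N_\pm(s)}{D_\pm(s)}\,ds.$$

We have $\operatorname{Re}D_\pm(s)\le D_\pm(\operatorname{Re}s)$. For $\lambda>0$, equality requires $(1+Z)^{i\operatorname{Im}s}=1$ almost surely, and then $\operatorname{Im}D_\pm(s)$ equals $-b\operatorname{Im}s$ or $-\delta\operatorname{Im}s$. So the simple zero $\Phi_\pm$ is the only zero of $D_\pm$ with $0<\operatorname{Re}s\le\Phi_\pm$. Also, in vertical strips,
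$$|D_\pm(s)|\ge\min(b,\delta)|\operatorname{Im}s|-C.$$

Given $\lambda>0$, we can therefore choose $s_1>\Phi_\pm(\lambda)$ so that there is no other zero with $\alpha/2\le\operatorname{Re}s\le s_1$. By Rouché's theorem this remains true for nearby rates. Moving the contour to $\operatorname{Re}s=s_1$ gives, uniformly for these rates,
$$T_\pm(\lambda,t)=\frac{\hat\sigma(\Phi_\pm)N_\pm(\Phi_\pm)}{D_\pm'(\Phi_\pm)}\,e^{-\Phi_\pm t}+O(e^{-s_1t}).$$
This proves (i).

For $\lambda\in[0,\lambda_1]$, the real part of $D_\pm$ is uniformly negative on $\alpha/2\le\operatorname{Re}s\le\Phi_\pm(2\lambda_1)$. Moving the contour to the right edge of this strip proves (ii). $\square$

### The perturbation

Let $\varphi=\log f$, extended continuously to $[0,2\Lambda]$. We may assume $R>e^\eta f(0)$. For a bounded function $w$, write
$$\langle w\rangle(\lambda,\xi)=\int w(\xi+y)\,\nu_\lambda(dy).$$

**Lemma B.2.** *There are $d>0$ and a bounded, smooth, nonincreasing function $w$ on $\mathbb R$ such that, for all $\lambda\in[0,\Lambda]$,*
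$$\langle w\rangle(\lambda,\varphi(\lambda)-\eta)\ge d,\qquad \langle w\rangle(\lambda,\varphi(\lambda)+\eta)\le-d.\tag{11}$$
*The function $x\mapsto w(\log x)$ is affine near $0$, affine on $[1/R,R]$, and constant for large $x$.*

**Proof.** Let $w_0$ be smooth and nonincreasing, equal to $f(0)-e^y$ for $e^y\le R$, and constant for large $y$. Then
$$\langle w_0\rangle(0,\varphi(0)\pm\eta)=f(0)(1-e^{\pm\eta})/\delta.$$
By continuity there are $d>0$ and $\lambda_1\in(0,\Lambda/4)$ such that $w_0$ satisfies (11) on $[0,4\lambda_1]$, with $2d$ in place of $d$.

On $I=[\lambda_1/2,2\Lambda]$, put
$$U(u)=e^{Lu},\qquad t_\pm(u)=-U'(u)/\Phi_\pm'(u)>0.$$
Since $t_\pm'/t_\pm=L-\Phi_\pm''/\Phi_\pm'$, we can fix $L>0$ so large that both $t_+'$ and $t_-'$ are positive on $I$. For $\lambda,u\in I$ define
$$\Psi_\pm(\lambda,u)=U(u)+t_\pm(u)\big(\Phi_\pm(u)-\Phi_\pm(\lambda)\big).$$
Then $\partial_u\Psi_\pm=t_\pm'(u)(\Phi_\pm(u)-\Phi_\pm(\lambda))$. Consequently
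$$\Psi_\pm(\lambda,\lambda)=U(\lambda),\qquad \Psi_\pm(\lambda,u)\le U(\lambda)-\frac{(u-\lambda)^2}{C},\qquad \partial_u^2\Psi_\pm(\lambda,\lambda)=t_\pm'(\lambda)\Phi_\pm'(\lambda).\tag{12}$$
The two phases thus have the same maximum, although $\Phi_+$ and $\Phi_-$ differ.

Define the positive continuous weights
$$A_\pm(u)=\sqrt{\frac{|t_\pm'(u)\Phi_\pm'(u)|}{2\pi}}\ \frac{e^{\mp\Phi_\pm(u)\varphi(u)}}{C_\pm(u)}$$
and the functions
$$g_n^\pm(y)=\sqrt n\int_IA_\pm(u)\,e^{n(U(u)+t_\pm(u)\Phi_\pm(u))}\,\sigma(\pm y-nt_\pm(u))\,du.$$
The function $g_n^--g_n^+$ is smooth, nonincreasing, and constant near each of $\pm\infty$. For large $n$ it vanishes on $[-\log R,\log R]$.

Let $n\to\infty$. Uniformly for $\lambda\in[\lambda_1,\Lambda]$ and bounded $\xi$,
$$\begin{aligned}\langle g_n^\pm\rangle(\lambda,\xi)&=(1+o(1))\,C_\pm(\lambda)\,e^{\pm\Phi_\pm(\lambda)\xi}\sqrt n\int_IA_\pm(u)\,e^{n\Psi_\pm(\lambda,u)}du\\&=(1+o(1))\,e^{nU(\lambda)}\,e^{\pm\Phi_\pm(\lambda)(\xi-\varphi(\lambda))}.\end{aligned}\tag{13}$$
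The first line is Lemma B.1(i) at $t=nt_\pm(u)\mp\xi$. The second is Laplace's method: substitute $u=\lambda+v/\sqrt n$, and use (12) and dominated convergence. The convergence is uniform because $A_\pm$ is uniformly continuous and $[\lambda_1,\Lambda]$ lies in the interior of $I$.

For $\lambda\le\lambda_1$, bounded $\xi$ and large $n$, Lemma B.1(ii) and (12) give
$$0\le\langle g_n^\pm\rangle(\lambda,\xi)\le C\sqrt n\,e^{nU(2\lambda_1)}.\tag{14}$$

Now take
$$w=w_0+e^{-nU(3\lambda_1)}(g_n^--g_n^+),$$
and consider the contribution of the second term at $\xi=\varphi(\lambda)\pm\eta$.

- On $[0,\lambda_1]$ it tends uniformly to zero, by (14).
- On $[\lambda_1,\Lambda]$ it has the sign required in (11) for large $n$, by (13).
- On $[4\lambda_1,\Lambda]$ its absolute value tends uniformly to infinity, while $\langle w_0\rangle$ is bounded.

So (11) holds for large $n$. $\square$

**Proof of Proposition 3.1.** Fix $w$ as in Lemma B.2. For small $\omega>0$, put $\tau=\omega^{\alpha/2}$, $c_0=\omega$ and
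$$G(x)=\delta x-\omega x^2+\tau\int_0^xw(\log u)\,du.$$
This is a growth function, and it satisfies (ii). On bounded sets, $\mu-\delta$ and $\kappa$ are $O(\tau)$.

Let $\theta$ range over a compact interval of $(0,\infty)$ containing all the values $e^{\pm\eta}f(\lambda)$. This interval lies in $\Theta$ for small $\omega$. The estimates below are uniform in $\theta$, in $\lambda\le\Lambda$ and in $c\le c_0$. By (2) and (3),
$$\Gamma(\theta)=c+E_\theta\int_0^\infty e^{-\int_0^t(\delta+\kappa(X_s))ds}\big(\tau X_t\,w(\log X_t)-2\omega X_t^2\big)\,dt.\tag{15}$$

When $\tau\|w\|_\infty\le b/2$, the choice of $\alpha$ gives
$$\mathcal Ax^{1+\alpha}\le C-\tfrac b4x^{1+\alpha}-\omega x^{2+\alpha},$$
with $C$ independent of $\omega$. Hence
$$E_\theta\int_0^\infty e^{-\delta t}\big(X_t^{1+\alpha}+\omega X_t^{2+\alpha}\big)\,dt\le C.\tag{16}$$
Since $x^2=(x^{1+\alpha})^\alpha(x^{2+\alpha})^{1-\alpha}$, Hölder's inequality shows that the term in $\omega X_t^2$ contributes $O(\omega^\alpha)=o(\tau)$ to (15). Also $c=o(\tau)$.

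Drive $X$ and $\theta e^Y$ by the same updates. The comparison (6) applies to their efforts, so
$$|\log(X_t/\theta)-Y_t|\le\int_0^t|\mu(X_s)-\delta|\,ds.$$
Fix $t_0$ and $n_0$. On the set $\{t\le t_0,\ n(t_0)\le n_0\}$ the biomass is bounded. There the right side above and $\int_0^t\kappa(X_s)ds$ are $O(\tau)$. The complement of this set has arbitrarily small measure for $e^{-\delta t}dt\,d\mathbb P$, if $t_0$ and then $n_0$ are large. By (10), (16) and Hölder's inequality, the integrals of $X_t$ and $e^{Y_t}$ over the complement are then arbitrarily small. Therefore
$$\Gamma(\theta)/\tau\longrightarrow\theta\,\langle w\rangle(\lambda,\log\theta)\qquad\text{uniformly as }\omega\to0.$$

By (11), for small $\omega$ we have $\Gamma(e^{-\eta}f(\lambda))>0>\Gamma(e^{\eta}f(\lambda))$ for every $\lambda\le\Lambda$. By Proposition 2.1 the critical value exists and lies between these two points. Finally $\mathcal E(x^*)=\mu(x^*)=\delta+O(\tau)$. $\square$

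## Appendix C

We describe a centered law through its *variance distribution*
$$v(dz)=z^2\mathcal H(dz)/E[Z^2].$$
Conversely, let $v$ be a finitely supported probability on $(-1,\infty)\setminus\{0\}$ with $\int z^{-1}dv=0$. It is the variance distribution of the centered law proportional to $z^{-2}v(dz)$.

Let $T$ have density $2(1-t)$ on $[0,1]$. Let $\hat Z$ be the product of $T$ and an independent variable of law $v$. It has a density.

For a threshold $\theta$ we use the variable $y=x/\theta-1$. Let $m$ be the probability measure proportional to
$$E_\theta\int_0^\infty e^{-\int_0^t(\delta+\kappa(X_s))ds}\,\mathbf 1\{X_t/\theta-1\in dy\}\,dt.$$
It has all moments. Put
$$\varrho(z)=\Big(\frac1a+\frac1b\Big)\,m\Big(y<-\frac z{1+z}\Big)-\frac1b,\qquad \varrho_0=\frac1a-\frac1b.$$
Let $\varrho_\infty(z)=-1/b$ for $z>0$ and $\varrho_\infty(z)=1/a$ for $z<0$.

**Lemma C.1.** *Assume (4). If $\epsilon$ and $\ell>0$ are small enough, the critical value exists. For $\theta=x^*(\lambda)$ we then have $\int|y|\,dm\le C\ell$ and*
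$$\Delta(\lambda)=E[\varrho(\hat Z)]+O(\epsilon+\ell).\tag{17}$$
*Moreover, for $0<|z|\le1/4$ and $0<h\le1/4$:*

*(a) $-1/b\le\varrho(z)\le\varrho_0+C\ell$ if $z>0$, and $\varrho_0-C\ell\le\varrho(z)\le1/a$ if $z<0$;*

*(b) $|\varrho(z)-\varrho_\infty(z)|\le C\min(1,\ell/|z|)$;*

*(c) $\mathbb P(|\hat Z|\le h)\,m([-2h,2h])\le Ch/\ell$;*

*(d) $E\big[|\varrho(\hat Z)-\varrho_0|\,;\,|\hat Z|\le h\big]\le C(h/\ell+\ell)$.*

*All constants depend only on $G$, $c$, $\delta$ and $\bar e$.*

**Proof.** Let $C_0=\hat x(1+1/a+1/b)$, and consider any $\theta$ with $|\theta-\hat x|\le C_0\ell$. The velocity of $y$ is
$$\beta(y)=(1+y)\,(\mu-\mathcal E_\theta)(\theta(1+y)).$$
Let $\beta_0=a\mathbf 1_{y<0}-b\mathbf 1_{y>0}$. For small $\ell$,
$$|\beta-\beta_0|\le C(\ell+|y|+y^2),\qquad -\operatorname{sgn}(y)\,\beta(y)\ge\tfrac12\min(a,b)(1+y)\quad(y\ne0).$$

Let $u(0)=0$, with $u'$ locally Lipschitz and of polynomial growth. Dynkin's formula, Taylor's formula and $E[Z]=0$ give
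$$\int\Big(\beta u'-(\delta+\kappa)u+\ell(1+y)^2\,E\big[u''(y+(1+y)\hat Z)\big]\Big)\,dm=0,\tag{18}$$
where $0<\kappa\le C(1+|y|)$. We apply this identity to several test functions.

*Moments.* For $u=|y|^k$ with $k=2,3$, we have $-\beta u'+\delta u\ge(|y|^{k-1}+|y|^k)/C$. The last term of the integrand in (18) is at most $C\ell(1+y^2)$ for $k=2$. For $k=3$ it is at most $C\ell(\epsilon+|y|+|y|^3)$. For small $\ell$ we deduce successively
$$\int(|y|+y^2)\,dm\le C\ell,\qquad\int(y^2+|y|^3)\,dm\le C\ell(\epsilon+\ell).\tag{19}$$
Markov's inequality gives (b).

*Balance.* For $u=y$ we get $a\,m(y<0)-b\,m(y>0)=O(\ell)$. Hence
$$m(y<0)-C\ell\le\frac b{a+b}\le m(y\le0)+C\ell,\tag{20}$$
which gives (a).

*Mass near the threshold.* Take $u''=\mathbf 1_{[-4h,4h]}$ with $u(0)=u'(0)=0$. Then $|u'|\le4h$ and $|u|\le4h|y|$, so the first two terms in (18) integrate to $O(h)$. The integral of the last term is at least $\frac\ell4\,\mathbb P(|\hat Z|\le h)\,m([-2h,2h])$. This gives (c).

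For $|z|\le h$, (20) gives $|\varrho(z)-\varrho_0|\le C\big(m([-2h,2h])+\ell\big)$. So (d) follows from (c).

*The mean.* Take $u=y^2/(2b)$ for $y\ge0$ and $u=-y^2/(2a)$ for $y\le0$. Then $\beta_0u'=-y$, and almost everywhere
$$-u''=(1/a+1/b)\mathbf 1_{y<0}-1/b.$$
By (18) and (19),
$$\int y\,dm=-\ell\,E[\varrho(\hat Z)]+O(\ell(\epsilon+\ell)).$$

By (2) and (4) we have $\hat x>c$, so $S'(\hat x)<0$ by (9). Since $S$ is smooth with quadratic growth, $|S(x)-S'(\hat x)(x-\hat x)|\le C(x-\hat x)^2$ for all $x>0$. Now $\Gamma(\theta)$ is a positive multiple of
$$\int S(\theta(1+y))\,dm=S'(\hat x)\Big(\theta-\hat x-\hat x\,\ell\,E[\varrho(\hat Z)]+O(\ell(\epsilon+\ell))\Big).$$
As $-1/b\le\varrho\le1/a$, this expression has opposite signs at $\theta=\hat x\pm C_0\ell$. Proposition 2.1 gives the critical value, and (17) follows. $\square$

**Proof of Proposition 4.1.**

*Step 1: a dense cone.* For $t>0$ and $s\in(0,1]$, let
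$$k_t(s)=E[e^{-tT/s}]=\frac{2s^2}{t^2}\Big(e^{-t/s}-1+\frac ts\Big).$$
We extend $k_t$ and $e^{-t/s}$ by $0$ at $s=0$. Since $\partial_t^2(t^2k_t)=2e^{-t/s}$, second differences in $t$ show that $e^{-t/s}$ lies in the closed linear span of these functions in $C([0,1])$. By the Stone–Weierstrass theorem, the constants and the $k_t$ span a dense subspace.

Every element of this subspace is a combination, with positive coefficients, of functions in the first row of the following table. The second row assigns a jump size to each of them. Here $\gamma>0$ is a small parameter and $v_0=\min(a,b)/\max(a,b)$.

| function $g_j$ | $-1/b$ | $1/a$ | $k_t/a-1/b$ | $1/a-k_t/b$ |
|---|---|---|---|---|
| jump size $z_j$ | $\gamma^2$ | $-\gamma^2$ | $v_0t\gamma^6/a$ | $-v_0t\gamma^6/b$ |

As $f(0)=0$, the function $f$ is a uniform limit of polynomials divisible by $s$. We can therefore fix a finite sum $g=\sum_j\alpha_jg_j$, with $\alpha_j>0$, such that $|s\,g(s)-f(s)|<\eta/2$ on $[0,1]$. From now on constants may depend on $g$.

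*Step 2: the law.* Let $z_0=\gamma^2$ if $a\le b$, and $z_0=-\gamma^2$ otherwise. In both cases
$$v_0\varrho_0+(1-v_0)\varrho_\infty(z_0)=0.\tag{21}$$
Let $v$ be the probability proportional to the measure with

- mass $v_0$ shared between the two points $\pm\gamma^{10}$,
- mass $1-v_0$ at $z_0$,
- mass $\gamma\alpha_j$ at $z_j$, for each $j$.

The last two items contribute $O(\gamma^{-5})$ to $\int z^{-1}dv$. So the mass $v_0$ can be shared, in proportions $\frac12+O(\gamma^5)$, to make this integral zero.

For small $\gamma$, the corresponding centered law has $\epsilon\le\gamma^2$. Its distance in total variation to the symmetric law on $\{\pm\gamma^{10}\}$ tends to zero with $\gamma$. Set
$$\Lambda=2\gamma^6/E[Z^2],\qquad A=\hat x\gamma^7.$$
At the rate $\lambda=s\Lambda$ we have $\ell=s\gamma^6$. Hence Lemma C.1 applies for all $s\in(0,1]$.

*Step 3: the law of $y/\ell$.* Let $\gamma\to0$ along any sequence, with any choice of $s\in[\gamma^2,1]$ for each term. By (19), the laws of $y/\ell$ under $m$ are tight. Let $m_\infty$ be a subsequential limit.

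Since $\gamma^{10}/\ell\to0$, property (c) with $h=\zeta\ell$ gives $m_\infty((-2\zeta,2\zeta))\le C\zeta$ for every $\zeta>0$. So $m_\infty$ has no atom at $0$.

Apply (18) with $u'(y)=\phi(y/\ell)$, where $\phi$ is smooth with compact support. The first term tends to $\int\beta_0\phi\,dm_\infty$, and the second is $O(\ell)$. In the third term:

- the atoms $\pm\gamma^{10}$ contribute $v_0\int\phi'\,dm_\infty$ in the limit;
- the contribution of $z_0$ tends to zero, by tightness and because $|z_0|/\ell\to\infty$;
- the remaining atoms have total mass $O(\gamma)$.

Hence $v_0m_\infty'=\beta_0m_\infty$ in the sense of distributions. This equation forces $m_\infty$ to have an absolutely continuous density, and it has only one probability solution. For $\zeta\ge0$,
$$m_\infty((-\infty,-\zeta))=\frac b{a+b}\,e^{-a\zeta/v_0},\qquad m_\infty((\zeta,\infty))=\frac a{a+b}\,e^{-b\zeta/v_0}.\tag{22}$$
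The limit is continuous and does not depend on the sequence. So the distribution function of $y/\ell$ converges to that of $m_\infty$, uniformly on $\mathbb R$ and uniformly in $s\in[\gamma^2,1]$.

*Step 4: the response.* The following estimates are uniform in $s\in[\gamma^2,1]$.

- On the atoms $\pm\gamma^{10}$, property (d) lets us replace $\varrho$ by $\varrho_0$ in (17), with error $O(\gamma^{10}/\ell+\ell)=O(\gamma^2)$.
- On the atoms $\pm\gamma^2$, property (b) lets us replace $\varrho$ by $\varrho_\infty$. The error is at most $CE[\min(1,\gamma^4/T)]\le C\gamma^2E[T^{-1/2}]=O(\gamma^2)$.
- On the atoms of order $\gamma^6$, (22) and the definition of $\varrho$ give $E[\varrho(Tz_j)]=g_j(s)+o(1)$. The factor $1/(1+z)$ is harmless, because $\sup_{\zeta\ge0}|e^{-\zeta/(1+z)}-e^{-\zeta}|\to0$ as $z\to0$.

The terms of order one cancel by (21). So (17) gives $\Delta(s\Lambda)=\gamma\,(g(s)+o(1))$, that is,
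$$\frac{x^*(s\Lambda)-\hat x}{A}=s\,g(s)+o(1).$$
For $s\le\gamma^2$, the left side is $O(s/\gamma)=O(\gamma)$ since $\Delta$ is bounded, and $s\,g(s)=O(\gamma^2)$. The estimate thus holds uniformly on $[0,1]$, and it suffices to take $\gamma$ small. $\square$

**Proof of Proposition 4.2.** Let $\ell_i$ and $\varrho^{(i)}$ correspond to the rate $\lambda_i$, and put
$$u_i^+=a\,E\big[\varrho_0-\varrho^{(i)}(\hat Z)\,;\,\hat Z>0\big],\qquad u_i^-=b\,E\big[\varrho^{(i)}(\hat Z)-\varrho_0\,;\,\hat Z<0\big].$$
By (17),
$$\Delta(\lambda_i)=\varrho_0-u_i^+/a+u_i^-/b+o(1).\tag{23}$$
By (a), the integrands $a(\varrho_0-\varrho^{(i)})$ and $b(\varrho^{(i)}-\varrho_0)$ lie in $[-C\ell_i,1]$ on their respective half-lines. They equal $1$ if $\varrho^{(i)}$ is replaced by $\varrho_\infty$.

*Necessity.* For $i<N$ let $h_i=\sqrt{\ell_i\ell_{i+1}}$. Then $\ell_i/h_i\to0$ and $h_i/\ell_{i+1}\to0$. Using (d) at the rate $\lambda_{i+1}$ and (b) at the rate $\lambda_i$, we get
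$$u_{i+1}^\pm-o(1)\le\mathbb P(\pm\hat Z>h_i)\le u_i^\pm+o(1).$$
Also $u_N^\pm\ge-o(1)$ and $u_1^++u_1^-\le1$.

Pass to a subsequence along which all the $u_i^\pm$ converge. Keep the same names for the limits, and set $u_{N+1}^\pm=0$. The limits are nonincreasing in $i$, and (23) gives
$$\Delta_{i+1}-\Delta_i=\frac{u_i^+-u_{i+1}^+}{a}-\frac{u_i^--u_{i+1}^-}{b}\qquad(1\le i\le N).$$
The $i$-th term of (5) is therefore at most $(u_i^+-u_{i+1}^+)+(u_i^--u_{i+1}^-)$. Summing over $i$ proves (5).

*Sufficiency.* Assume (5). For small $\gamma>0$ let $\ell_i=\gamma^{2(N+1-i)}$. For each $i$, let $v$ give

- mass $(1-\gamma)\,a\,[\Delta_{i+1}-\Delta_i]_+$ to the point $\ell_i/\gamma$,
- mass $(1-\gamma)\,b\,[\Delta_i-\Delta_{i+1}]_+$ to the point $-\ell_i/\gamma$.

These atoms contribute at most $\gamma^{1-2N}$ to $|\int z^{-1}dv|$. The remaining mass is at least $\gamma$. It can therefore be shared between $\pm\gamma^{2N+1}$ so that $\int z^{-1}dv=0$.

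Take the corresponding centered law and the rates $\lambda_i=2\ell_i/E[Z^2]$. Then $\epsilon\le\gamma$, $\ell_N=\gamma^2$ and $\lambda_{i+1}/\lambda_i=\gamma^{-2}$. At the rate $\lambda_i$, the atoms of index $j\ge i$ have size at least $\ell_i/\gamma$. All other atoms have size at most $\gamma\ell_i$. By (b), (d) and (23), as $\gamma\to0$,
$$\Delta(\lambda_i)\longrightarrow\varrho_0-\sum_{j=i}^N(\Delta_{j+1}-\Delta_j)=\Delta_i.\qquad\square$$

**Proof of Corollary 4.1.** The left side of (5) is the cost of the polygonal path through $\Delta_1,\dots,\Delta_{N+1}$, when a unit of ascent costs $a$ and a unit of descent costs $b$. Going directly from $0$ to $\varrho_0$ costs $1-v_0$, and no other route costs less. Going from $0$ to $\pm d$ and back costs $(a+b)d=\bar e\,d$.

Suppose that the signs alternate and that $|\Delta_i|\ge d$ for all $i\le N$. The path then makes $N-2$ complete excursions from $0$, each of height at least $d$, and afterwards goes from $0$ to $\varrho_0$. So (5) implies $(N-2)\,\bar e\,d\le v_0$.

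Conversely, the vector $\Delta_i=(-1)^id$ has cost at most $N\bar e\,d+1-v_0$. By Proposition 4.2 it is attainable for $d=v_0/(N\bar e)$. $\square$
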